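# Three Quarters of a Dense Phase: The Exact Rewiring Budget of Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Alternating sparse training saves computation by replacing dense phases with rewiring phases that unmask only a few additional weights. We ask how many weights these phases need if the weights are chosen as well as possible. For two-layer linear networks with equal input and output dimensions, the worst-case answer is three quarters of the network. If a sparse network fits the target exactly, then every sparse starting point is joined to a sparse solution by a path that never increases the loss and has density at most $3/4+o(1)$. Conversely, for every $\varepsilon>0$ there are instances in which the starting point and a solution both have density at most $\varepsilon$, yet the loss stays bounded away from zero along all descent paths of density at most $3/4-\varepsilon$. The lower bound allows arbitrary mask changes and unbounded weights. It persists if the loss may rise by any prescribed factor and the network has any prescribed number of surplus neurons. For unequal layers, the budget is the smaller layer plus half of the larger one.

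## 1 Introduction

Good sparse networks are usually found with the help of weights that are later discarded. AC/DC [1] restores all of them during its dense phases. Nittala, Gadhikar, Jacobs and Burkholz [2] showed that much of this cost can be avoided in practice. Their method, ARC, adds only $q$ weights to a support of size $k$, trains the enlarged support, and prunes it again. They explain its success in a linear network with one hidden layer, assuming that the added weights capture the directions needed for further learning.

This assumption has two parts: a small useful set of weights must exist, and the gradient must identify it. The first part is a property of the loss landscape, and no selection rule can compensate if it fails. We therefore ask: *if a sparse solution exists, how large must $k+q$ be for any sequence of rewiring phases to be able to descend to it?*

For a convex loss, $q=k$ is enough, since one can follow the segment to the solution. For a dense linear network, a descent path always exists [3]. One might expect sparse linear networks to need only $q=O(k)$. We show that their worst-case budget is instead a fixed fraction of the whole network, however small the densities of the endpoints are, and we determine that fraction. We make three contributions:

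- We prove that the smaller layer plus half of the larger layer always suffices, up to lower-order terms.
- We prove a matching lower bound for every ratio of the layer sizes. It applies to all continuous paths, and hence to all selection rules and phase lengths.
- We show that the lower bound survives any fixed tolerance for loss increases and any fixed excess of width over rank.

### 1.1 Related work

**Descent through dense networks.** Evci et al. [4] searched for decreasing paths between sparse ResNet solutions. They found nearly monotone paths only after unmasking all weights, and suggested that extra connections might be necessary. Our results prove such a necessity in the linear model and quantify it.

**Landscapes with a fixed mask.** Dense linear networks have no spurious valleys [3]. The closest theoretical results to ours are those of Lin, Sun and Zhang [5] and of Le, Riccietti and Gribonval [6], who show that a fixed mask can create such valleys. Their obstructions do not cover methods that change the mask, such as RigL [7] or ARC. To our knowledge, no lower bound on the density of descent paths was known when the mask may change freely.

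**Connectivity of solutions.** Trager, Kohn and Bruna [8] count the components of the set of dense factorizations of a matrix. Idle neurons are a standard tool for connecting solutions [9, 10]. Our upper bound needs no idle neurons.

**Sparse factorization and fill-in.** Gaussian elimination can create quadratic fill-in under every pivot order [11], but this concerns one family of transformations. Lower bounds for sparse factorization [12] concern matrices without a sparse factorization, whereas our targets have one. Our proof borrows several general ideas: parameter counting from matrix rigidity [13], approximation by diverging factors from border rank [14] (see also [6]), and a sunflower argument in the spirit of Erdős and Rado [15]. Its last step resembles overlap-gap arguments [16].

## 2 Theory: The budget for descent

**Notation.** We use the linear model of [2]. The parameters are $\theta=(W_1,W_2)$ with $W_1\in\mathbb R^{h\times d_1}$ and $W_2\in\mathbb R^{d_2\times h}$, and the loss is
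$$\mathcal L(\theta)=\tfrac12\|W_2W_1-M\|_F^2 .$$
The number of nonzero weights is $\|\theta\|_0$. Put
$$N=h(d_1+d_2),\qquad N_{\max}=h\max(d_1,d_2),\qquad N^\star=N-\tfrac12N_{\max}.$$
Thus $N^\star=\frac34N$ when $d_1=d_2$. A *path* is a continuous map from $[0,1]$ to the parameter space. It is a *descent path* if the loss is non-increasing along it.

**A fully dense phase is never needed.** Our first result holds for every target that the network can represent.

**Theorem 2.1 (Sufficient budget).** *Suppose that $\theta_0$ and $\theta^\star$ each have at most $k$ nonzero weights and that $\mathcal L(\theta^\star)=0<\mathcal L(\theta_0)$. Then there is a descent path from $\theta_0$ to $\theta^\star$, up to a permutation and sign changes of the hidden neurons, along which*
$$\|\theta\|_0\le N^\star+2k+h+\max(d_1,d_2).$$

Section 4 describes the path, and Appendix A gives the proof.

**The budget cannot be lowered.** Our main result is a matching obstruction.

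**Theorem 2.2 (Necessary budget).** *For every $\varepsilon\in(0,1/4]$ and every integer $e\ge0$, there are $h,d_0\ge1/\varepsilon$ with the following property. For all $d_1,d_2\ge d_0$ and all $\Gamma\ge1$, there exist a target $M$ of rank $h-e$, parameters $\theta_0,\theta^\star$, and $\kappa>0$ such that:*

1. *$\|\theta_0\|_0\le\varepsilon N$, $\|\theta^\star\|_0\le\varepsilon N$, and $\mathcal L(\theta^\star)=0$.*
2. *If a path starts at $\theta_0$ and satisfies*
$$\|\theta\|_0\le N^\star-\varepsilon N\qquad\text{and}\qquad\mathcal L(\theta)\le\Gamma\,\mathcal L(\theta_0)\tag{1}$$
*throughout, then $\mathcal L(\theta)\ge\kappa$ throughout.*

The proof is in Appendix B. On these instances, Theorem 2.1 gives a descent path with at most $N^\star+4\varepsilon N$ weights. Hence $N^\star$ is the exact threshold up to $O(\varepsilon N)$.

**Consequences for alternating training.** Two consecutive iterates of ARC lie on a common support of size at most $k+q$. This holds for training steps, pruning steps, and the reactivation of weights with zero or stale values. The polygon through the iterates therefore respects the budget $k+q$.

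**Corollary 2.3 (Rewiring below the threshold).** *In Theorem 2.2, $\theta_0$ can be chosen so that every point with at most $\varepsilon N$ nonzero weights on a path from $\theta_0$ satisfying (1) has loss at least $(1-\varepsilon)\mathcal L(\theta_0)$.*

Suppose that ARC starts at this $\theta_0$ with $k=\lfloor\varepsilon N\rfloor$ and $k+q\le N^\star-\varepsilon N$. Then either the loss exceeds $\Gamma\mathcal L(\theta_0)$ somewhere on its polygon, or no sparse phase ever lowers the initial loss by more than an $\varepsilon$ fraction.

## 3 The Mechanics of the Barrier

This section is an informal guide to Appendix B.

**There are two ways to be sparse.** We associate hidden neurons with vectors on the edges of a bipartite graph. A neuron of color $0$ sums to zero at every left vertex, and a neuron of color $1$ sums to zero at every right vertex. Each color yields a sparse network, and the two networks compute nearly the same map. We start at the network of color $0$ and let the network of color $1$ define the target. Reaching zero loss below the threshold would require a change of color.

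**An output can be sparse for only one color.** Both networks rely on the same small set of hidden directions, which they use in incompatible ways. As a result, nearly all zero weights of a typical output belong to neurons of one color. Suppose that a fraction $\xi$ of the outputs and a fraction $\chi$ of the neurons have color $0$. The zeros of the two colors then occupy at most fractions $\xi\chi$ and $(1-\xi)(1-\chi)$ of the layer. One of these is at most $1/4$. The same holds for inputs.

**The layers must agree.** Near the target, the weights of the two layers are essentially dual bases. Duality prevents one layer from having sparse neurons of color $0$ while the other has sparse neurons of color $1$. When both colors account for equally many zeros, one layer is therefore dense and the other is at least half dense.

The main technical difficulty is that weights may diverge and neurons may become nearly parallel. We handle this by compactifying the space of hidden bases and using Ramsey's theorem to recover sparse vectors from degenerate limits.

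## 4 Method: Half-Dense Rewiring

Assume $d_2\ge d_1$ and write $\theta^\star=(W_1^\star,W_2^\star)$. The path of Theorem 2.1 leaves $W_1$ unmasked and has four stages.

1. **Align.** Bring $W_1$ to the form $GW_1^\star$ with $G$ invertible.
2. **Fit half of the outputs.** Unmask half of the rows of $W_2$ and fit them exactly.
3. **Exchange the neurons.** Change the hidden basis one neuron at a time, keeping $W_2W_1$ fixed. An old neuron is sparse on the unfitted outputs, and a new neuron is sparse on the fitted ones.
4. **Fit the remaining outputs.** This removes the rest of the loss and makes $W_2$ sparse again.

The semi-structured variant of ARC [2] also makes half of the output channels dense. In our path, the two halves swap roles neuron by neuron.

## 5 Conclusion

In two-layer linear networks, the existence of a sparse solution does not imply that a small rewiring budget can descend to it. In the worst case, the most that can be saved is half of the larger layer. General guarantees for descent with small budgets must therefore use more information about the target or the starting point.

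Both theorems concern the landscape. The path of Theorem 2.1 uses knowledge of $\theta^\star$. The instances of Theorem 2.2 have very large width, still larger input and output dimensions, and an adversarial starting point whose loss is already small. They do not contradict the experiments of [2].

Substantial overparameterization can remove the barrier. If $\theta_0$ has as many idle neurons as $\theta^\star$ has active ones, place the two networks on disjoint neurons. Then $\sqrt{1-\tau}\,\theta_0+\sqrt\tau\,\theta^\star$ is a descent path with at most $2k$ weights, by the idle-neuron idea of [9, 10]. The budget at intermediate widths remains open, as does the budget for targets that the network cannot fit.

## Appendix A: Proof of the upper bound

*Proof of Theorem 2.1.* By transposition, assume $d_2\ge d_1$. Write $A=W_2^\star$ and $B=W_1^\star$, and let $A_0$ be the second layer of $\theta_0$.

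**Step 1: Align.** Let $\Pi$ be the orthogonal projection onto the row space of $B$, and write $W_1=GB+W_1(I-\Pi)$ with $G\in\mathbb R^{h\times h}$. Since $M\Pi=M$, shrinking the second summand linearly to zero does not increase the loss. We show that $G$ can also be made invertible.

Suppose first that $\nabla_{W_1}\mathcal L\ne0$. The strict descent directions for $W_1$ form a nonempty open set, so one of them has the form $\Delta B+\Delta'(I-\Pi)$ with $\Delta$ invertible. For all small $\tau>0$, the matrix $G+\tau\Delta$ is invertible. Take a small step in this direction and then shrink.

Suppose instead that $\nabla_{W_1}\mathcal L=W_2^\top(W_2W_1-M)=0$. Then $W_2W_1(I-\Pi)=0$, so shrinking leaves the product unchanged. If $G$ is invertible, we are done. Otherwise choose $u\neq0$ with $u^\top G=0$ and a nonzero row $i_0$ of $W_2W_1-M$. Moving $W_2$ linearly to $W_2+e_{i_0}u^\top$ keeps the product fixed. The gradient becomes $u\,e_{i_0}^\top(W_2W_1-M)\ne0$, and the first case applies.

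Now $W_1=GB$ with $G$ invertible, and $W_2$ differs from $A_0$ in at most one row.

**Step 2: Fit half of the outputs.** Choose a set $\mathcal I$ of $\lceil d_2/2\rceil$ rows that contains the modified row, if there is one. Move these rows of $W_2$ linearly to the corresponding rows of $AG^{-1}$. Their residuals shrink linearly to zero.

**Step 3: Exchange the neurons.** Let $C$ agree with $A$ on the rows in $\mathcal I$ and with $A_0G$ on the others. The current weights are $W_2=CP$ and $W_1=P^{-1}B$ with $P=G^{-1}$. The loss stays constant while $P$ moves through invertible matrices.

Treat the columns of $P$ in turn. The determinant is a nonzero linear function of the current column, so some signed unit vector gives it the same sign. Move the column linearly to that vector. The matrix stays invertible and ends as a signed permutation matrix.

An untreated column of $CP$ equals the corresponding column of $A_0$ outside $\mathcal I$. On $\mathcal I$, the treated columns equal distinct columns of $A$ up to sign. Only one column is in transit. Hence
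$$\|W_2\|_0\le h\lceil d_2/2\rceil+d_2+2k .$$

**Step 4: Fit the remaining outputs.** Move the rows outside $\mathcal I$ linearly to those of $AP$. Their residuals shrink to zero, and the path ends at $(P^{-1}B,AP)$.

The bound on $\|W_2\|_0$ holds in all four steps. Adding $\|W_1\|_0\le hd_1$ proves the theorem. ∎

## Appendix B: Proof of the lower bound

### B.1 The construction

**Constants.** Put
$$\gamma=\frac{\varepsilon^2}{100},\quad D=\Big\lceil\frac4\varepsilon\Big\rceil,\quad\delta=\frac{\varepsilon}{4D},\quad s=\Big\lceil\frac{\ln(4/\gamma)}\delta\Big\rceil,\quad\rho=16(s+e),\quad t_0=40\rho .$$
For $t\ge1$ and $u=2t$, Ramsey's theorem gives a number $\mathrm{Ram}(t)$ with the following property. If the $u$-subsets of a set of size $\mathrm{Ram}(t)$ receive one of $1+2^{su^2}$ labels each, then there are $\lceil2u/\gamma\rceil$ elements whose $u$-subsets all have the same label. Put $K=\lceil4\,\mathrm{Ram}(t_0)/\gamma\rceil$.

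**The graph.** Finite $D$-regular graphs of arbitrarily large girth exist [17]. Passing to a component of the bipartite double cover, we obtain a connected $D$-regular bipartite graph with $m>\rho$ vertices on each side, $n=mD\ge\mathrm{Ram}(K)/\gamma$ edges, and girth greater than $2s(2t_0+s)$. Let $E$ be its edge set, and put $h=n+e$.

For $c\in\{0,1\}$, let $\partial_c:\mathbb R^E\to\mathbb R^m$ sum the entries at each vertex of side $c$. A forest with at least one edge has a leaf, so
$$\|x\|_0\le2s(2t_0+s)\ \text{ and }\ \partial_0x=\partial_1x=0\quad\Longrightarrow\quad x=0.\tag{2}$$

**Generic data.** Choose $\Psi_0,\Psi_1\in\mathbb R^{\rho\times m}$ and $G\in\mathbb R^{m\times m}$ whose entries are jointly algebraically independent over $\mathbb Q$. Put $H_c=\ker(\Psi_c\partial_c)$ and $H=H_0\cap H_1$.

If $a_0^\top\Psi_0\partial_0+a_1^\top\Psi_1\partial_1=0$, then connectivity forces both vectors $a_c^\top\Psi_c$ to be constant. Genericity and $m>\rho$ then give $a_0=a_1=0$. Hence $\dim H=n-2\rho$ and $\dim H_c=n-\rho$.

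Define a symmetric bilinear form on $\mathbb R^E$ by
$$b(x,x')=\langle x,x'\rangle+(\partial_0x)^\top G\,\partial_1x'+(\partial_0x')^\top G\,\partial_1x .$$
It is nondegenerate on $H$, because its Gram determinant in a basis defined over $\mathbb Q(\Psi_0,\Psi_1)$ is a polynomial in $G$ that is positive at $G=0$. Let $T_c$ be an isomorphism from $\mathbb R^\rho$ onto the $b$-orthogonal complement of $H$ in $H_c$. Define the symmetric matrix $Q_c$ by $p^\top Q_cp'=b(T_cp,T_cp')$.

**The hidden space.** Let $V=H\oplus\mathbb R^\rho\oplus\mathbb R^\rho\oplus\mathbb R^e$, with elements $(y,v,p,w)$. We write $y(\cdot)$ for the projection onto $H$. Give $V$ the nondegenerate symmetric form
$$\beta\big((y,v,p,w),(y',v',p',w')\big)=b(y,y')+\langle v,p'\rangle+\langle p,v'\rangle+\langle w,w'\rangle .$$
Fix a basis of $H$ to identify $V$ with $\mathbb R^h$ and $\beta$ with a matrix. If the columns of $g$ form a basis of $V$, then those of $g^*=\beta^{-1}g^{-\top}$ form its $\beta$-dual basis.

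Put $\bar E=E\sqcup[\rho]$. For $\eta\ge0$, define $\pi_{c,\eta}:V\to\mathbb R^{\bar E}$ by
$$\pi_{c,\eta}(y,v,p,w)=\Big(y+\eta T_cp,\ \ v-\tfrac{\eta^2}2Q_cp\Big).$$
At $\eta=0$ the two maps coincide, and we call this map $\pi$. We extend $\partial_c$ to $\mathbb R^{\bar E}$ by ignoring the last $\rho$ coordinates.

**Tests.** For each layer $\ell\in\{1,2\}$, choose $d_\ell-\rho$ vectors $\lambda_i\in\mathbb R^{\bar E}$, called *tests*, with supports $R_i$. Throughout, $\Pr$ and $\mathbb E$ refer to a uniformly random test of the layer under discussion. For every $R\subseteq\bar E$, we require that:

- at least $|\bar E|$ tests have support $R$, and any $|R|$ of them are linearly independent;
- $\Pr[R_i=R]\le2\delta^{|R|}(1-\delta)^{|\bar E|-|R|}$.

For large $d_0$, this is achieved by rounding the product distribution and using Vandermonde vectors. For every $S\subseteq\bar E$, it follows that
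$$\Pr[R_i\cap S=\emptyset]\le2\exp(-\delta|S|),\qquad\Pr[R_i\cap S\ne\emptyset]\le2\delta|S|.\tag{3}$$
We also take $d_0$ so large that $\rho\le\gamma d_0$ and $|\bar E|\,2^{|\bar E|+h}\le\gamma(d_0-\rho)$.

**Targets.** Define injective linear maps $F_\ell^{c,\eta}:V\to\mathbb R^{d_\ell+e}$ by
$$F_\ell^{c,\eta}(y,v,p,w)=\Big(\big(\langle\lambda_i,\pi_{c,\eta}(y,v,p,w)\rangle\big)_i,\ p,\ w\Big),$$
and write $F_\ell$ for their common value at $\eta=0$. Then
$$F_2^{c,\eta}\,\beta^{-1}(F_1^{c,\eta})^\top=M_{c,\eta}\oplus I_e$$
for a $d_2\times d_1$ matrix $M_{c,\eta}$ of rank $h-e$. As $\eta\to0$, the matrices $M_{0,\eta}$ and $M_{1,\eta}$ converge to the same matrix, which also has rank $h-e$.

**Lemma B.1 (Sparse endpoints).** *For $\eta>0$, the matrix $M_{c,\eta}$ has a factorization $\theta_{c,\eta}$ of width $h$ with at most $\varepsilon N$ nonzero weights. Both factors have rank $h-e$.*

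*Proof.* Choose an orthonormal basis $x_1,\dots,x_{n-m}$ of $\ker\partial_c$ in which each vector is supported on the $D$ edges at one vertex. This basis is also $b$-orthonormal. Since $x_j\in H_c$, we can write $x_j=y_j+T_cp_j$ with $y_j\in H$. Put
$$g_j=\big(y_j,\ \tfrac\eta2Q_cp_j,\ \eta^{-1}p_j,\ 0\big).$$
Then $\beta(g_i,g_j)=b(y_i,y_j)+p_i^\top Q_cp_j=b(x_i,x_j)$ and $\pi_{c,\eta}g_j=(x_j,0)$.

Complete these vectors to a basis $g$ with $m$ vectors from their $\beta$-orthogonal complement in $\{w=0\}$ and the $e$ unit vectors of the last summand. Then $g_j^*=g_j$ except for the $m$ middle indices.

Let $W_2$ and $W_1^\top$ be $F_2^{c,\eta}g$ and $F_1^{c,\eta}g^*$ without their last $e$ rows. Both have rank $h-e$, and $W_2W_1=M_{c,\eta}$. By (3), each of the first $n-m$ columns has at most $2\delta Dd_\ell+\rho$ nonzeros, and the last $e$ columns vanish. Each layer therefore has density at most $2\delta D+\gamma+1/D\le\varepsilon$. ∎

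We will take $M=M_{1,\eta}$, $\theta^\star=\theta_{1,\eta}$ and $\theta_0=\theta_{0,\eta}$ for a small $\eta>0$.

### B.2 Recovering sparse vectors from degenerate bases

A basis $g$ of $V$ determines the subspaces $L_J=\operatorname{span}(g_j:j\in J)$ for $J\subseteq[h]$. Let $\mathcal X$ be the closure of the set of these families in the product of the Grassmannians. It is a compact metric space, whose elements $\mathbf L=(L_J)$ we call *frames*. Every frame satisfies $\dim L_J=|J|$, and $L_J\subseteq L_{J'}$ whenever $J\subseteq J'$.

The *dual frame* $\mathbf L^*$ assigns to $J$ the $\beta$-annihilator of $L_{[h]\setminus J}$. Duality is continuous and sends the frame of $g$ to the frame of $g^*$. We attach $\mathbf L$ to layer $2$ and $\mathbf L^*$ to layer $1$.

A *pattern* $Z$ assigns a set $Z_i\subseteq[h]$ to each test of each layer. Let $\varpi$ be one of the maps $\pi_{c,\eta}$. The pair $(\mathbf L,Z)$ is *$\varpi$-compatible* if $\lambda_i$ annihilates $\varpi L_{Z_i}$ for each test of layer $2$, and $\varpi L^*_{Z_i}$ for each test of layer $1$.

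Fix a $\varpi$-compatible pair and one layer, and write $L_J$ for the frame of that layer. Put $Z_i^\circ=Z_i$ if at least $|\bar E|$ tests share the pair $(R_i,Z_i)$, and $Z_i^\circ=\emptyset$ otherwise. By the choice of $d_0$, we have $\Pr[Z_i^\circ\ne Z_i]\le\gamma$. Any $|\bar E|$ tests with support $R$ span $\mathbb R^R$, so
$$\text{every vector of }\varpi L_{Z_i^\circ}\text{ vanishes on }R_i.\tag{4}$$
Call a set $a\subseteq[h]$ *light* if $\Pr[a\subseteq Z_i^\circ]\ge\gamma$. A neuron $j$ is light if $\{j\}$ is.

**Lemma B.2 (Sparse envelope).** *Among any $\mathrm{Ram}(t)$ disjoint light sets of size one or two, there are $t$ whose union $J$ has the following property. The space $\varpi L_J$ lies in a subspace $U\subseteq\mathbb R^{\bar E}$ spanned by at most $|J|+s$ vectors, each with at most $2s$ nonzeros.*

*Proof.* Order the given sets, order $\bar E$, and put $u=2t$. For a subfamily $\mathcal J$, let $S(\mathcal J)$ be the union of the supports of the vectors in $\varpi L_{\bigcup\mathcal J}$. For $\mathcal J=\{a_1<\dots<a_u\}$, put
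$$C(\mathcal J)=\bigcap_{l=1}^uS(\mathcal J\setminus\{a_l\})\subseteq S(\mathcal J).$$
Label $\mathcal J$ "large" if $|S(\mathcal J)|>su$. Otherwise, its label records, for each $l$, the positions occupied by $C(\mathcal J)$ in the ordered set $S(\mathcal J\setminus\{a_l\})$. There are at most $1+2^{su^2}$ labels. Choose a family $\mathcal Y$ of size $\lceil2u/\gamma\rceil$ whose $u$-subfamilies all have the same label.

*The label is not "large".* Let $\nu_i$ be the fraction of the members of $\mathcal Y$ contained in $Z_i^\circ$, so that $\mathbb E\nu_i\ge\gamma$. The union of a uniformly random $u$-subfamily lies in $Z_i^\circ$ with probability at least $(\nu_i-\gamma/2)_+^u$. By Jensen's inequality, some $u$-subfamily $\mathcal J$ satisfies $\Pr[\bigcup\mathcal J\subseteq Z_i^\circ]\ge(\gamma/2)^u$. By (3) and (4),
$$2\exp(-\delta|S(\mathcal J)|)\ge(\gamma/2)^u,$$
so $|S(\mathcal J)|\le su$.

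*The set $C(\mathcal J)$ is constant and small.* Suppose that two $u$-subfamilies of $\mathcal Y$ differ only in position $l$. They have the same set $S(\mathcal J\setminus\{a_l\})$ and the same label, hence the same $C(\mathcal J)$. Such changes connect every $u$-subfamily to the first $u$ members of $\mathcal Y$. Thus $C(\mathcal J)$ equals a fixed set $C$.

With probability at least $\gamma/2$, we have $\nu_i\ge\gamma/2$. In that case $Z_i^\circ$ contains $u$ members of $\mathcal Y$, and $R_i\cap C=\emptyset$ by (4). Now (3) gives $|C|\le s$.

*Each other coordinate is assigned to one member.* Fix a $u$-subfamily $\mathcal J$ of $\mathcal Y$. Partition $S(\mathcal J)\setminus C$ into possibly empty sets $P_a$, $a\in\mathcal J$, with $P_a$ disjoint from $S(\mathcal J\setminus\{a\})$. Let $U_a$ be the coordinate projection of $\varpi L_{\bigcup\mathcal J}$ onto $P_a$. Removing $a$ lowers the dimension of $L_{\bigcup\mathcal J}$ by $|a|$ and makes this projection zero. Hence $\dim U_a\le|a|$.

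Since $\sum_a|P_a|\le su$, at least $t$ members satisfy $|P_a|\le2s$. Let $\mathcal J'$ consist of $t$ of them, and put $J=\bigcup\mathcal J'$. The space $\varpi L_J$ vanishes on $P_a$ for $a\notin\mathcal J'$. It therefore lies in $U=\mathbb R^C\oplus\bigoplus_{a\in\mathcal J'}U_a$. ∎

### B.3 Light neurons have a color

We use genericity through the following count.

**Lemma B.3 (Parameter counting).** *Suppose that finitely many real numbers, algebraically independent over $\mathbb Q$, satisfy $a$ affine equations with linearly independent linear parts. If the coefficients lie in a field generated by $a'$ real numbers, then $a\le a'$.*

*Proof.* Suppose there are $\nu$ numbers. Solving for $a$ of them places all $\nu$ in a field generated by $\nu-a+a'$ elements. The transcendence degree of this field is at least $\nu$. ∎

**Lemma B.4 (Purity).** *For $J$ as in Lemma B.2, there is $c\in\{0,1\}$ with $\dim\partial_c\,y(L_J)\le5\rho$. If $\varpi=\pi_{c',\eta}$ with $\eta>0$, one can take $c=c'$.*

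*Proof.* We first find $c$ and $(\rho/4)\times\rho$ matrices $P_0,P_1$ such that
$$\operatorname{rank}P_c=\rho/4,\qquad(P_0\Psi_0\partial_0+P_1\Psi_1\partial_1)U=0.\tag{5}$$

Suppose that $\varpi=\pi$. Its kernel has dimension $\rho+e$, so $\varpi L_J$ has codimension at most $\rho+e+s$ in $U$. Both maps $\Psi_c\partial_c$ vanish on $\varpi L_J$. Hence the annihilator of $(\Psi_0\partial_0,\Psi_1\partial_1)U$ in $\mathbb R^\rho\oplus\mathbb R^\rho$ has dimension at least $\rho-e-s\ge\rho/2$. One of its two coordinate projections has dimension at least $\rho/4$, which gives (5).

Suppose that $\varpi=\pi_{c',\eta}$ with $\eta>0$. Its kernel has dimension $e$, and $\Psi_{c'}\partial_{c'}$ vanishes on its image. Hence $\dim\Psi_{c'}\partial_{c'}U\le e+s$. This gives (5) with $c=c'$ and $P_{1-c}=0$.

Let $r=\dim\partial_cU$. Choose $r$ of the sparse spanning vectors of $U$ whose images under $\partial_c$ are independent. Applying (5) to them gives $r\rho/4$ independent linear equations in the entries of $\Psi_0$ and $\Psi_1$. The coefficients lie in the field generated by the entries of $P_0$, $P_1$ and these vectors. By Lemma B.3,
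$$r\rho/4\le\rho^2/2+2sr .$$
Since $2s\le\rho/8$, we get $r\le4\rho$. Finally, $y(\cdot)$ differs from the $\mathbb R^E$-component of $\varpi$ by a map of rank at most $\rho$. ∎

Call $X\subseteq[h]$ a *$c$-cluster* of a layer if $|X|=K$ and $\dim\partial_c\,y(L_X)\le5\rho$ for the frame of that layer. This is a closed condition on the frame, and it does not involve the pattern.

**Lemma B.5 (Colors share few zeros).** *Let $(\mathbf L,Z)$ be $\pi$-compatible. Let $X_0$ be a $0$-cluster and $X_1$ a $1$-cluster of the same layer. Then $\{j,j'\}$ is light for at most $\gamma K^2$ pairs $(j,j')\in X_0\times X_1$.*

*Proof.* Suppose there are more. Each pair intersects at most $4K$ pairs, so a greedy choice gives at least $\gamma K/4\ge\mathrm{Ram}(t_0)$ disjoint light sets $\{j,j'\}$. Lemmas B.2 and B.4 with $t=t_0$ give $J$, $U$ and $c$.

The set $J'=J\cap X_{1-c}$ has at least $t_0$ elements, so $\dim y(L_{J'})\ge t_0-2\rho-e>10\rho$. Both $\partial_0$ and $\partial_1$ have rank at most $5\rho$ on $y(L_{J'})$. Hence some nonzero vector of this space is annihilated by both. Every vector of $U$, and thus of $y(L_{J'})$, has at most $2s(2t_0+s)$ nonzeros. This contradicts (2). ∎

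**Lemma B.6 (The layers agree).** *Let $(\mathbf L,Z)$ be $\pi$-compatible. A $0$-cluster of one layer and a $1$-cluster of the other cannot both contain at least $\gamma K$ light neurons of their respective layers.*

*Proof.* Suppose they do. By symmetry, let the $0$-cluster belong to layer $2$. Since $\gamma K\ge2\,\mathrm{Ram}(t_0)$, we can choose disjoint sets of $\mathrm{Ram}(t_0)$ light neurons from the two clusters. Lemma B.2 gives disjoint subsets $J,J'$ of size $t_0$ and envelopes $U\supseteq\pi L_J$ and $U'\supseteq\pi L^*_{J'}$.

Impose the conditions $v=p=w=0$ and $\partial_0y=0$ on $L_J$. This lowers the dimension by at most $2\rho+e+5\rho\le8\rho$. We obtain a subspace $\tilde U\subseteq L_J\cap H\cap\ker\partial_0$ of dimension $t_0-8\rho=32\rho$. Likewise, we obtain $\tilde U'\subseteq L^*_{J'}\cap H\cap\ker\partial_1$ of dimension $32\rho$. Viewed in $\mathbb R^{\bar E}$, these spaces lie in $U$ and $U'$.

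Since $J\cap J'=\emptyset$, the spaces $L_J$ and $L^*_{J'}$ are $\beta$-orthogonal. Therefore
$$\langle x,x'\rangle+(\partial_0x')^\top G\,\partial_1x=0\qquad(x\in\tilde U,\ x'\in\tilde U').$$
By (2), $\partial_1$ is injective on $\tilde U$ and $\partial_0$ is injective on $\tilde U'$. Bases of the two spaces thus give $(32\rho)^2$ independent affine equations in the entries of $G$.

Choose a basis of $U$ among its sparse spanning vectors, and write a basis of $\tilde U$ in reduced echelon form relative to it. This basis is defined over a field generated by at most
$$2s(t_0+s)+t_0(8\rho+s)\le9\rho t_0=360\rho^2$$
numbers. The same holds for $\tilde U'$. Lemma B.3 gives $1024\rho^2\le720\rho^2$, a contradiction. ∎

### B.4 Counting zeros by color

Let $(\mathbf L,Z)$ be any frame and pattern. For layer $\ell$, put
$$z^\ell=\frac{\mathbb E|Z_i|}h,\qquad z^\ell_c=\max_Y\frac{\mathbb E|Z_i\cap Y|}h,$$
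where $Y$ ranges over disjoint unions of $c$-clusters of that layer, including the empty union. Let $\zeta=\sum_\ell hd_\ell z^\ell$ and $\zeta_c=\sum_\ell hd_\ell z_c^\ell$. We say that:

- $Z$ is *rich* if $\zeta\ge\frac12N_{\max}+(\varepsilon-\gamma)N$;
- $(\mathbf L,Z)$ *has color $c$* if $\zeta_c\ge\frac14N_{\max}+0.4\,\varepsilon N$.

Having color $c$ is a closed condition on $\mathbf L$, and it is preserved when the sets $Z_i$ are enlarged.

**Proposition B.7 (Exactly one color).** *Let $Z$ be rich. If $(\mathbf L,Z)$ is $\pi$-compatible, it has exactly one color. If it is $\pi_{c,\eta}$-compatible with $\eta>0$, it has color $c$.*

*Proof.* **Step 1: Existence.** By Lemmas B.2 and B.4 with $t=K$, any $\mathrm{Ram}(K)$ light neurons of a layer contain a cluster. We can therefore cover all but $\mathrm{Ram}(K)\le\gamma h$ of its light neurons by disjoint clusters. The tests with $Z_i^\circ\ne Z_i$ contribute at most $\gamma$ to $z^\ell$. On the other tests, the neurons that are not light and the uncovered light neurons each contribute at most $\gamma$. Hence
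$$\zeta_0+\zeta_1\ge\zeta-3\gamma N\ge\tfrac12N_{\max}+0.8\,\varepsilon N,$$
and the pair has a color. For $\pi_{c,\eta}$ with $\eta>0$, all these clusters can be taken to be $c$-clusters, so the pair has color $c$.

For the rest of the proof, assume $\pi$-compatibility.

**Step 2: Both colors in one layer.** Fix a layer. Let $Y_0,Y_1$ attain $z_0^\ell,z_1^\ell$, and put $f_c(i)=|Z_i^\circ\cap Y_c|/h$. Summing Lemma B.5 over pairs of clusters gives
$$\mathbb E[f_0f_1]=h^{-2}\sum_{j\in Y_0,\ j'\in Y_1}\Pr[\{j,j'\}\subseteq Z_i^\circ]\le2\gamma .$$
Thus $\mathbb E\min(f_0,f_1)\le\sqrt{2\gamma}$.

Put $\xi=\Pr[f_0\ge f_1]$ and $\chi=|Y_0\setminus Y_1|/h$. For every test,
$$f_0\le\chi\,\mathbf 1[f_0\ge f_1]+\min(f_0,f_1),\qquad f_1\le(1-\chi)\,\mathbf 1[f_0<f_1]+\min(f_0,f_1).$$
The product of $\xi\chi$ and $(1-\xi)(1-\chi)$ is at most $1/16$, so one of them is at most $1/4$. Taking expectations and restoring the tests with $Z_i^\circ\ne Z_i$ yields
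$$\min(z_0^\ell,z_1^\ell)\le\tfrac14+\sqrt{2\gamma}+\gamma\le\tfrac14+3\sqrt\gamma.\tag{6}$$

**Step 3: Uniqueness.** If $z_c^\ell>3\gamma$, then the average of $\Pr[j\in Z_i^\circ]$ over the neurons of some $c$-cluster exceeds $2\gamma$. This cluster has at least $\gamma K$ light neurons. By Lemma B.6, the other layer $\ell'$ then satisfies $z_{1-c}^{\ell'}\le3\gamma$.

There are thus two cases. Either some color has $z_c^\ell\le3\gamma$ in both layers, or both colors exceed $3\gamma$ in one layer and are at most $3\gamma$ in the other. Using (6) in the second case, both cases give
$$\min(\zeta_0,\zeta_1)\le\tfrac14N_{\max}+3\sqrt\gamma\,N=\tfrac14N_{\max}+0.3\,\varepsilon N .$$
So the pair does not have both colors. ∎

### B.5 A path cannot change color

We first absorb the surplus neurons by adding inputs and outputs. In this subsection, $\|\cdot\|$ is the operator norm.

**Lemma B.8 (Padding).** *Let $M$ have rank $h-e$ and nonzero singular values in $[1/B,B]$. There is $C=C(B)$ with the following property. Consider a path and a continuous function $\sigma:[0,1]\to(0,1/C]$ with $\|W_2W_1-M\|\le\sigma$ along the path. One can continuously append $e$ rows to $W_2$ and $e$ columns to $W_1$ so that the enlarged matrices satisfy*
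$$\|\hat W_2\hat W_1-M\oplus I_e\|\le C\sqrt\sigma .$$
*Whenever $W_1$ and $W_2$ both have rank $h-e$, the product equals $(W_2W_1)\oplus I_e$.*

*Proof.* Take a balanced rank factorization $M=A_2A_1$. Put $P=A_2^+W_2$ and $Q=W_1A_1^+$, where $^+$ denotes the pseudoinverse. Then $PQ=I+O(\sigma)$, so $\Pi=I-Q(PQ)^{-1}P$ is a continuous idempotent of rank $e$. Since $W_2Q=A_2+O(\sigma)$ and $PW_1=A_1+O(\sigma)$, we have $W_2\Pi W_1=O(\sigma)$.

Choose a continuous basis of the range of $\Pi$ over $[0,1]$. This gives $\Pi=SS'$ with $S'S=I_e$. Put $X=W_2S$ and $Y=S'W_1$, and choose a constant $\nu>0$ with $\nu\|Y\|\le\sigma$ along the path. Let
$$T=\sigma^{-1/2}(X^\top X+\nu^2I)^{1/2}.$$
Append the rows $TS'$ to $W_2$ and the columns $ST^{-1}$ to $W_1$. The product is
$$\begin{pmatrix}W_2W_1&XT^{-1}\\TY&I_e\end{pmatrix}.$$
Here $\|XT^{-1}\|\le\sqrt\sigma$ and $\|TY\|^2\le(\|XY\|^2+\sigma^2)/\sigma=O(\sigma)$.

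If both ranks equal $h-e$, then $\ker W_2=\ker P$ and $\operatorname{im}W_1=\operatorname{im}Q$. Hence $X=0$ and $Y=0$. ∎

*Proof of Theorem 2.2.* Take $M=M_{1,\eta}$, $\theta^\star=\theta_{1,\eta}$ and $\theta_0=\theta_{0,\eta}$. Lemma B.1 gives the first claim. We prove the second for all sufficiently small $\eta>0$.

**Step 1: Separating the colors.** For a rich pattern $Z$, let $\mathcal F_c(Z)$ be the set of frames $\mathbf L$ such that $(\mathbf L,Z)$ is $\pi$-compatible and has color $c$. The sets $\mathcal F_0(Z)$ and $\mathcal F_1(Z)$ are compact, and they are disjoint by Proposition B.7. There are finitely many patterns, so there is $\omega>0$ such that their distance always exceeds $3\omega$. Distances to the empty set are infinite.

If $Z'\subseteq Z$ componentwise and both patterns are rich, then
$$\mathcal F_c(Z)\subseteq\mathcal F_c(Z').\tag{7}$$
Indeed, a frame in $\mathcal F_c(Z)$ is $\pi$-compatible with $Z'$, so it has a color for $Z'$. It keeps that color for $Z$, so the color is $c$.

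Call $(\mathbf L,Z)$ *$\alpha$-close* if there are matrices $\tilde F_\ell$ with $\|\tilde F_\ell-F_\ell\|\le\alpha$ such that each test row $i$ of $\tilde F_2$ annihilates $L_{Z_i}$ and each test row $i$ of $\tilde F_1$ annihilates $L^*_{Z_i}$. A limit of $\alpha$-close pairs with $\alpha\to0$ is $\pi$-compatible, and colors pass to limits. By compactness, we can therefore fix $\alpha>0$ so that every $\alpha$-close pair with a rich pattern has two properties:

- $\operatorname{dist}(\mathbf L,\mathcal F_c(Z))<\omega$ for exactly one $c$, which we call its *type*;
- if the pair has color $c$, then its type is $c$.

Neither $\omega$ nor $\alpha$ depends on $\eta$. For small $\eta$, every $\pi_{c,\eta}$-compatible pair is $\alpha$-close. If its pattern is rich, it has type $c$ by Proposition B.7.

**Step 2: The frame of a network.** Consider a path from $\theta_0$ that satisfies (1). At each time, let $Z_i$ be the set of zero positions in test row $i$ of $W_2$ or $W_1^\top$. The other rows contain only $2\rho h\le\gamma N$ entries, so (1) implies that $Z$ is rich.

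Pad the path by Lemma B.8, with $\sigma=\|W_2W_1-M\|+\sigma_0$ for any constant $\sigma_0\in(0,\eta]$. The bound $B$ can be chosen independently of small $\eta$. Write $\hat X=\hat W_2\hat W_1$, $\hat M=M\oplus I_e$ and $\bar F_\ell=F_\ell^{1,\eta}$. We have $\mathcal L(\theta_0)\to0$ as $\eta\to0$. Hence $\|\hat X-\hat M\|\to0$, uniformly over all such paths and times.

Put
$$g=\bar F_2^+\hat W_2,\qquad\Theta=\bar F_2^+\hat X(\bar F_1^+)^\top=g\,\hat W_1(\bar F_1^+)^\top .$$
For small $\eta$, the matrix $\Theta$ is close to $\beta^{-1}$, so $g$ is invertible. Direct multiplication gives $\hat W_2=\tilde F_2\,g$ and $\hat W_1^\top=\tilde F_1\,g^*$, where
$$\tilde F_2=\hat X(\bar F_1^+)^\top\Theta^{-1},\qquad\tilde F_1=\hat X^\top(\bar F_2^+)^\top\beta .$$
These matrices satisfy
$$\|\tilde F_\ell-\bar F_\ell\|=O(\|\hat X-\hat M\|),\tag{8}$$
with a constant independent of small $\eta$.

Let $\mathbf L$ be the frame of $g$, which varies continuously along the path. For small $\eta$, the pair $(\mathbf L,Z)$ is $\alpha$-close at all times, so it has a type.

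**Step 3: The type is constant.** Nonzero weights remain nonzero at nearby times. The pattern $Z'$ at a nearby time is therefore contained in the current pattern $Z$. By (7) and the continuity of $\mathbf L$, the type is locally constant. It is thus constant along the path.

**Step 4: The initial type is $0$.** At the start, Lemmas B.1 and B.8 give $\hat X=M_{0,\eta}\oplus I_e$. This matrix has rank $h$, so $\hat W_2=F_2^{0,\eta}g_0$ and $\hat W_1^\top=F_1^{0,\eta}g_0^*$ for some basis $g_0$. The frame of $g_0$ is $\pi_{0,\eta}$-compatible with $Z$, so it lies within $\omega$ of $\mathcal F_0(Z)$.

Now $g=(\bar F_2^+F_2^{0,\eta})g_0$, and the first factor tends to the identity as $\eta\to0$. The group $GL(V)$ acts continuously on the compact space $\mathcal X$. For small $\eta$, this factor therefore moves every frame by less than $\omega$. Hence $\operatorname{dist}(\mathbf L,\mathcal F_0(Z))<2\omega$, which excludes type $1$.

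**Step 5: Vanishing loss requires type $1$.** Fix $\eta$ small enough for Steps 1–4. Suppose that no $\kappa>0$ exists. Then there is a sequence of paths from $\theta_0$ that satisfy (1) and whose final losses tend to zero. Pad them with $\sigma_0\to0$, so that $\hat X\to\hat M$ at their endpoints.

Pass to a subsequence whose endpoints have a common pattern $Z$ and whose final frames converge to some $\mathbf L$. All endpoints have type $0$, so $\operatorname{dist}(\mathbf L,\mathcal F_0(Z))\le\omega$. By (8), the pair $(\mathbf L,Z)$ is $\pi_{1,\eta}$-compatible. It therefore has type $1$, so $\operatorname{dist}(\mathbf L,\mathcal F_1(Z))<\omega$. This contradicts the choice of $\omega$. ∎

*Proof of Corollary 2.3.* Let $\mathcal R$ be the set of points with at most $\varepsilon N$ nonzero weights that can be reached from $\theta_0$ under (1). By Theorem 2.2, $\mu=\inf_{\mathcal R}\mathcal L$ is positive. Choose $\theta_0'\in\mathcal R$ with
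$$\mathcal L(\theta_0')\le\min\{\mathcal L(\theta_0),\ \mu/(1-\varepsilon)\}.$$
Any path from $\theta_0'$ that satisfies (1) for $\theta_0'$ extends a path from $\theta_0$ that satisfies (1) for $\theta_0$. Its points with at most $\varepsilon N$ nonzero weights therefore lie in $\mathcal R$, and their loss is at least $\mu\ge(1-\varepsilon)\mathcal L(\theta_0')$. Replace $\theta_0$ by $\theta_0'$. ∎
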